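# Optimal Nonrandom Filters for Kernel Density Estimation: The Exact Rate with *m* Bandwidths at Smooth Densities with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Summary**

The filtered kernel estimator shares each observation among $m$ bandwidths. We find the exact order of its smallest mean integrated squared error over all nonrandom filters and scalar bandwidths, for every fixed $m$, every dimension and every even kernel order $p$. The kernel may take negative values. It is assumed radial and rapidly decreasing, with Fourier transform below one away from the origin. The density is assumed smooth, with decaying derivatives and with level sets comparable to balls.

The rate is obtained by iterating the radius of the level sets $m-1$ times. In dimensions below $2p$, each additional bandwidth improves the exponent for polynomial tails, whereas two bandwidths do as well in order as any fixed number for normal mixtures. For the univariate Cauchy density and the normal kernel the rate is $n^{-(3m+1)/(3m+2)}$. A filter selected from half of the sample attains the same rates.

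Keywords: Filtered Kernel Estimator, Number of Bandwidths, Higher Order Kernels, Lower Bounds.

## 1. INTRODUCTION

The kernel estimator of Rosenblatt 1956 and Parzen 1962 smooths all observations by the same amount. Marchette, Priebe, Rogers and Solka 1996 studied a version with several bandwidths. Let $x_1,\dots,x_n$ be i.i.d. with density $\alpha$ on $\mathbb R^d$, and write $K_h(x)=h^{-d}K(x/h)$. A *filter* consists of measurable functions $\rho_1,\dots,\rho_m\ge0$ with sum one, and the filtered kernel estimator (FKE) is

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\rho_j(x_i)K_{h_j}(x-x_i).\tag{1}$$

Their Theorem 1 treats $d=1$, a kernel of order $p$, a fixed smooth filter and bandwidths tending to zero. It proves $L_2$ consistency through an expansion of the mean integrated squared error (MISE), which gives the rate $n^{-2p/(2p+1)}$ of a single bandwidth. They build their filters from finite mixtures and leave open which filters are best. Priebe and Marchette 2000 develop the mixture approach further.

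Faster rates have been studied for estimators whose bandwidth varies continuously with $x_i$. Abramson 1982 removes the leading bias by making the product of the density and the squared bandwidth constant. Terrell and Scott 1992 show that distant observations can destroy this gain, and Hall 1992 shows that the tails can govern the MISE of this rule. McKay 1993, Jones, McKay and Hu 1994, and Giné and Sang 2010 obtain bias of order $h^4$ or $h^6$ where the density is bounded away from zero. Sain and Scott 1996 study the optimal bandwidth function through binning. These works concern nonnegative kernels, and they do not determine the best rate available from a given number of bandwidths.

We determine that rate. Let

$$M_m(n)=\inf E\|\hat\alpha-\alpha\|^2,\tag{2}$$

where $\|\cdot\|$ is the $L_2$ norm. The infimum is over all nonrandom filters and all $h_1,\dots,h_m>0$, which may depend on $n$ and $\alpha$. Suppose that $\{\alpha\ge t\}$ is comparable to a ball of radius $Q(t)\ge1$. For $0<h\le1$ define

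$$r_1(h)=1,\qquad r_{k+1}(h)=Q\big((h/r_k(h))^p\big).\tag{3}$$

Under the kernel and smoothness conditions of Section 2, the univariate case of our theorem reads

$$M_m(n)\asymp\inf_{0<h\le1}\left\{\frac1{nh}+\frac{h^{2p}}{r_m(h)^{2p-1}}\right\}.\tag{4}$$

Thus the best filter divides the usual squared bias by $r_m^{2p-1}$.

The upper bound builds on Abramson's idea of flattening the function whose $p$th derivative is the bias. Here the flattening is done in stages: each new bandwidth absorbs the bias left by the earlier ones and carries it further into the tails. The weights stay nonnegative, unlike those in the signed combinations of Schucany and Sommers 1977. The lower bound runs through the bandwidths in the opposite order. It requires neither smoothness of the filter nor positivity of the kernel.

## 2. ASYMPTOTICS

Write $\mathcal F$ for the Fourier transform. The following condition is assumed throughout.

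**(K)** The kernel $K$ is radial (even, if $d=1$), $|K(x)|\le C_N(1+|x|)^{-N}$ for every $N$, and

$$1-\mathcal FK(\xi)=|\xi|^p\tau(\xi),\tag{5}$$

where $p\ge2$ is even and $\tau$ is smooth and strictly positive on $\mathbb R^d$.

Every radial probability density with this decay satisfies (K) with $p=2$, including the normal and Epanechnikov kernels. The normal-based kernel of order $p$, whose transform is $e^{-|\xi|^2/2}\sum_{i<p/2}(|\xi|^2/2)^i/i!$, also satisfies it.

Let $Q:(0,1]\to[1,\infty)$ be nonincreasing. We use three conditions on the density. The last two are to hold for all $t\in(0,1]$.

**(S)** $|\partial^\gamma\alpha(x)|\le C_\gamma(1+|x|)^{-1-|\gamma|}$ for every multi-index $\gamma$.

**(T−)** $\alpha(x)\ge ct$ whenever $|x|\le cQ(t)$.

**(T+)** $\alpha(x)\le Ct$ whenever $|x|\ge CQ(t)$.

Here and below $c$ and $C$ are positive constants that do not depend on $n$. The radii (3) are nondecreasing in $k$, by induction. Put

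$$G(r)=1+\int_1^r u^{2p-d-1}\,du,\qquad \Phi_m(n)=\inf_{0<h\le1}\left\{\frac1{nh^d}+\frac{h^{2p}}{G(r_m(h))}\right\}.\tag{6}$$

The order of $G(r)$ is $r^{2p-d}$, $1+\log r$ or $1$ according as $d<2p$, $d=2p$ or $d>2p$. In all cases $G(\lambda r)\le C\lambda^{2p}G(r)$ for $\lambda,r\ge1$.

**Theorem 1:** Assume (K), fix $m\ge1$, and let $n\ge2$.

(a) If $\alpha$ satisfies (S) and (T−), then $M_m(n)\le C\Phi_m(n)$.

(b) If $\alpha\in L_2$ satisfies (T+), then $M_m(n)\ge c\,\Phi_m(n)$.

In particular, $M_m(n)\asymp\Phi_m(n)$ when all three conditions hold.

For the proof, set $\mu_j=\alpha\rho_j$ and $k_y=\sum_j\rho_j(y)K_{h_j}$. The bias and the MISE are

$$B=\sum_j(K_{h_j}*\mu_j-\mu_j),\qquad \mathrm{MISE}=\|B\|^2+\frac{E\|k_{x_1}\|^2-\|\alpha+B\|^2}{n}.\tag{7}$$

Hence

$$\|B\|^2\le \mathrm{MISE}\le\|B\|^2+\frac{\|K\|^2}{n\min_jh_j^d}.\tag{8}$$

Let $\ell(D)$ denote the operator that multiplies Fourier transforms by $\ell(\xi)$. Then $|D|^p=(-\Delta)^{p/2}$, and (5) becomes

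$$u-K_s*u=s^p|D|^p\tau(sD)u.\tag{9}$$

Call a family of smooth functions *tame* if each derivative is bounded by a polynomial, uniformly over the family. Sums, products and the substitutions $\xi\mapsto\lambda\xi$ with $0\le\lambda\le1$ preserve tameness. Both $\tau$ and $1/\tau$ are tame, because $\mathcal FK$ has bounded derivatives and $1-\mathcal FK$ is bounded away from zero on $|\xi|\ge1$.

Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to one on $|x|\le1/2$ and to zero on $|x|\ge1$. Write $\chi_r(x)=\chi(x/r)$.

**Lemma 1:** Suppose that $a>0$ and $|\partial^\gamma u|\le C_\gamma(1+|x|)^{-a}$ for every $\gamma$. Then $|\ell(D)u|\le C(1+|x|)^{-a}$, uniformly over such $u$ and over $\ell$ in a tame family.

pf: Take an integer $N>a+d$. For large $J$, the derivatives of $\ell(\xi)(1+|\xi|^2)^{-J}$ up to order $N$ are bounded in $L_1$. Its inverse transform $k$ therefore satisfies $|k(x)|\le C(1+|x|)^{-N}$. Now use $\ell(D)u=k*(1-\Delta)^Ju$ and the inequality $(1+|x-y|)^{-a}\le(1+|x|)^{-a}(1+|y|)^a$. ∎

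Say that $u$ is *of scale $r$* if

$$|\partial^\gamma u(x)|\le C_\gamma\, r\,(r+|x|)^{-1-|\gamma|}\quad\text{for every }\gamma,$$

with constants independent of $r$ and of the bandwidths. Rescaling and applying Lemma 1 to each $\partial^\gamma u$ shows that $\ell(sD)$ preserves scale $r$ when $\ell$ is tame and $s\le r$.

The next lemma constructs the filter.

**Lemma 2:** Let $d\le2p$, let $g$ be of scale 1, and let $N\ge1$ be an integer. For any $0<h\le1$ and $1=r_1\le\dots\le r_m$ there are functions $u_1,\dots,u_{m-1}$ such that

$$0\le u_k\le C(h/r_k)^p\,1\{|x|\le r_{k+1}\}\tag{10}$$

and

$$\Big\|K_h*g-g+\sum_{k<m}(K_{r_k}-K_h)*u_k\Big\|\le C\big(h^pG(r_m)^{-1/2}+h^N\big).\tag{11}$$

The constants do not depend on $h$ or on the radii.

pf: By (9), $K_h*g-g=-h^p|D|^pU_1$, where $U_1=\tau(hD)g$ is of scale 1.

Suppose that $U_k$ is of scale $r_k$. Put $s=r_k$, $r=r_{k+1}$ and $\eta=h/s\le h$. Introduce the tame, real, even multipliers

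$$\theta(\xi)=\frac{\tau(\eta\xi)}{\tau(\xi)},\qquad \sigma=\tau\,(1-\eta^p\theta),\qquad \ell=\frac1\tau\sum_{i=0}^{N-1}(\eta^p\theta)^i,$$

which satisfy $\sigma\ell=1-\eta^{pN}\theta^N$. The function $v=\ell(sD)U_k$ is of scale $s$, so $\|v\|_\infty\le C$. Define

$$u_k=\eta^p\chi_r\,(\|v\|_\infty-v),\qquad U_{k+1}=\sigma(sD)\big[\|v\|_\infty\chi_r+(1-\chi_r)v\big].\tag{12}$$

Then (10) holds. The function $(1-\chi_r)v$ vanishes on $|x|\le r/2$ and $s\le r$, so it is of scale $r$. The same is true of $\chi_r$, and therefore of $U_{k+1}$.

By (9), $(K_s-K_h)*u_k=-s^p|D|^p\sigma(sD)u_k$. It follows that

$$-h^p|D|^pU_k+(K_s-K_h)*u_k=-h^p|D|^p\big[U_{k+1}+\eta^{pN}\theta^N(sD)U_k\big].$$

A function $V$ of scale $s\ge1$ has $\||D|^pV\|^2\le Cs^{d-2p}\le C$. After $m-1$ steps, the function inside the norm in (11) thus equals $-h^p|D|^pU_m$ plus a remainder of norm at most $Ch^N$. Since $U_m$ is of scale $r_m$, this proves (11) for $d<2p$.

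For $d=2p$, let $J=1+\lfloor\log_2r_m\rfloor$. For each $0\le i<J$, run the construction on the list consisting of those $r_k$ that are less than $2^i$, followed by $2^i$. Set the unused $u_k$ to zero. Each resulting collection satisfies (10), and so does their average. The main term for the average is bounded by

$$\frac{Ch^p}J\sum_{i<J}2^i(2^i+|x|)^{-1-p}\le\frac{Ch^p}{J}(1+|x|)^{-p}\min(1,r_m/|x|).$$

Its squared norm is at most $Ch^{2p}/J$, and $J\asymp G(r_m)$. ∎

pf of Theorem 1(a): By (S), $\alpha$ is a bounded density whose derivatives of high order are in $L_2$. Hence all its derivatives are in $L_2$. If $d>2p$, then $G$ is bounded and a single bandwidth suffices, by (8) and (9).

Let $d\le2p$. A fixed dilation of $\alpha$ changes $M_m(n)$ by a constant factor, so we may assume that $\alpha\ge ct$ on $|x|\le Q(t)$. Integrating this inequality gives $Q(t)\le Ct^{-1/d}$. By (3),

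$$\frac{h^{2p}}{G(r_m(h))}\ge ch^q,\qquad q=2p\sum_{k=0}^{m-1}(p/d)^k.\tag{13}$$

Apply Lemma 2 with $g=\alpha$, $N\ge q/2$, the radii $r_k(h)$, and $\varepsilon h$ in place of $h$. On $|x|\le r_{k+1}$ we have $\alpha\ge c(h/r_k)^p$. A small fixed $\varepsilon$ therefore ensures $u_k\le\alpha/m$ everywhere. With $0/0=0$, take

$$h_1=\varepsilon h,\qquad h_{k+1}=r_k(h),\qquad \rho_{k+1}=u_k/\alpha,\qquad\rho_1=1-\sum_{k<m}\rho_{k+1}.\tag{14}$$

This is a filter, and its bias is the function estimated in (11). By (13), the right side of (8) is at most $C\{h^{2p}/G(r_m(h))+1/(nh^d)\}$. Take the infimum over $h$. ∎

The lower bound uses a family of test functions. Put

$$\nu(x)=(1+|x|^2)^{-(d+p)/2},\qquad \nu_t(x)=t^{-d}\nu(x/t).$$

**Lemma 3:** There is $c_0\in(0,1]$ with the following property. For all $1\le t\le R$ there is a smooth, radial, compactly supported $\varphi\ge0$ such that $\int\varphi\le CR^p$, $\|\varphi\|^2\le CG(R)$, and

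$$\varphi-K_s*\varphi\ge s^p\big(c\,\nu_t-C\nu_R1\{|x|\ge R/2\}\big)\qquad(0<s\le c_0t).\tag{15}$$

If $t=1$, then also $\varphi\ge c$ on $|x|\le1/2$.

pf: Let $\Gamma$ be the standard fundamental solution of $(-\Delta)^{p/2}$. It is a positive multiple of $|x|^{p-d}$ if $d>p$, and a positive multiple of $\log(1/|x|)$ if $d=p$. If $d<p$, it is a multiple of $|x|^{p-d}$ or of $|x|^{p-d}\log|x|$. In every case $\Gamma$ is locally integrable, is bounded below on bounded sets, and is $O(|x|^{p-1/2})$ at infinity.

Put $a=t/R$ and $V=\Gamma*\nu_a$, so that $|D|^pV=\nu_a$. Split $\nu_a$ into $\chi_{1/4}\nu_a$ and $(1-\chi_{1/4})\nu_a$. The first piece is nonnegative, has bounded mass, and is supported in $|x|\le1/4$. Each derivative of the second is bounded by a constant times $\nu$, uniformly in $a$. Consequently, uniformly in $a$, $V$ is bounded below on $|x|\le1$, and each of its derivatives is bounded on $1/2\le|x|\le1$.

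Choose $C_1\ge0$ with $V+C_1\ge1$ on $|x|\le1$, and set

$$\psi=\chi\,(V+C_1),\qquad\varphi(x)=R^{p-d}\psi(x/R).$$

We have $0\le\psi\le C\chi+(|\Gamma|1\{|x|\le2\})*\nu_a$. This gives $\int\psi\le C$, and also $\|\psi\|\le C$ when $d<2p$. When $d\ge2p$, split $\Gamma$ at $|x|=a$ and apply Young's inequality to obtain

$$\|\psi\|^2\le C\Big(a^{2p-d}+\int_a^2u^{2p-d-1}du\Big).$$

Rescaling proves both bounds on the size of $\varphi$. If $t=1$ and $|x|\le1/2$, then $\varphi(x)\ge R^{p-d}\ge1$ for $d\le p$, and $\varphi(x)\ge\Gamma*\nu(x)\ge c$ for $d>p$.

It remains to prove (15). Write $|D|^p\psi=\nu_a+f$. Then $f=0$ on $|x|<1/2$, and $|\partial^\gamma f|\le C_\gamma\nu$ everywhere. With $s'=s/R\le c_0a$, equation (9) gives

$$\psi-K_{s'}*\psi=s'^p\,\tau(s'D)(\nu_a+f).$$

Let $\tau_0$ be the Taylor polynomial of $\tau$ at zero of degree $p-1$. By the integral form of the remainder, the families

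$$\frac{\tau(\lambda\xi)-\tau(0)}{\lambda},\qquad\frac{\tau(\lambda\xi)-\tau_0(\lambda\xi)}{\lambda^p}\qquad(0<\lambda\le1)$$

are tame. Lemma 1, applied to the first family and to $\nu$, gives

$$\tau(s'D)\nu_a\ge(\tau(0)-Cc_0)\nu_a.$$

Since $\tau_0(s'D)$ is a differential operator, $\tau_0(s'D)f=0$ on $|x|<1/2$. On that ball the second family gives $|\tau(s'D)f|\le Cs'^p\le Cc_0^p\nu_a$, because $\nu_a\ge ca^p$ there. Elsewhere Lemma 1 gives $|\tau(s'D)f|\le C\nu$. As $\tau(0)>0$, taking $c_0$ small and rescaling proves (15). ∎

Order the bandwidths so that $h_1\le\dots\le h_m$. Let $h_*$ be a *median bandwidth*, that is, one of the $h_j$ satisfying

$$\sum_{h_j\le h_*}\int\mu_j\ge\tfrac12,\qquad\sum_{h_j\ge h_*}\int\mu_j\ge\tfrac12.\tag{16}$$

**Lemma 4:** Let $\alpha\in L_2$ and $n\ge2$. There are $c,c_1>0$, independent of the filter and the bandwidths, such that $\mathrm{MISE}\ge c/(nh_*^d)$ whenever $h_*\le c_1$.

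pf: Choose $\Lambda>1$ so that $\int_{|x|\le v}K$ is within $1/4$ of one for $v\ge\Lambda$, and within $1/4$ of zero for $v\le1/\Lambda$. At most $m-1$ bandwidths exceed $h_*$. Hence one of the intervals $(h_*\Lambda^{2i-2},h_*\Lambda^{2i})$, $1\le i\le m$, contains no bandwidth. For that $i$ put $u=h_*\Lambda^{2i-1}$. Then

$$E\int_{|x|\le u}k_{x_1}(x)\,dx\ge\sum_{h_j<u}\int\mu_j-\tfrac14\ge\tfrac14.$$

The Cauchy–Schwarz inequality gives $E\|k_{x_1}\|^2\ge ch_*^{-d}$. By (7), $\mathrm{MISE}\ge(ch_*^{-d}-2\|\alpha\|^2)/n$, and the lemma follows. ∎

pf of Theorem 1(b): Decrease $c_0$ so that $c_0\le c_1$, and choose $b$ with $\int_{|x|\le b}\alpha\ge3/4$. Given any filter and bandwidths, put

$$h=\min(h_*,c_0),\qquad\delta=\varepsilon h^p,\qquad t_k=\max(1,h_k/c_0),\qquad A(R)=\sup_{|x|\ge R/8}\alpha(x).$$

The small constant $\varepsilon$ will be fixed at the end.

*Choice of radii.* By (T+), there is $C_2\ge1$ such that $A(R)\le C_2t$ whenever $R\ge C_2Q(t)$. Choose $L\ge\max(4b,C_2)$ with $A(L)\le\varepsilon$, and then $\lambda\in(0,1]$ with $C_2(\lambda L)^p\le\varepsilon$. Put $R_0=1$ and $R_k=Lr_k(\lambda h)$ for $1\le k\le m$. Then

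$$h_k^pA(R_k)\le\delta\,(t_k/R_{k-1})^p\qquad(1\le k\le m).\tag{17}$$

For $k\ge2$ this follows from $h_k\le t_k$ and from $A(R_k)\le\delta/R_{k-1}^p$, which is a consequence of (3). For $k=1$ it follows from $h_1\le ht_1$ and $A(L)\le\varepsilon$.

We will derive a contradiction from

$$\|B\|\,G(R_m)^{1/2}\le\delta.\tag{18}$$

Until the contradiction is reached, constants do not depend on $\varepsilon$, $L$ or $\lambda$.

*The basic inequality.* Define

$$w_k=\sum_{j\le k}h_j^p\mu_j,\qquad P_k=\|\nu_{t_k}*w_k\|_\infty,\qquad F_k=\sum_{j>k}\|K_{h_j}*\mu_j\|_\infty.$$

For $R\ge t_k$, take $\varphi$ from Lemma 3 with $t=t_k$, and integrate $-B$ against $\varphi(\cdot-z)$. Inequality (15) applies to the terms with $j\le k$. For $j>k$ we keep $\mu_j$ and bound $K_{h_j}*\mu_j$ by its supremum norm. The result is

$$\nu_{t_k}*w_k(z)+\sum_{j>k}\varphi*\mu_j(z)\le C\Big[\int_{|y-z|\ge R/2}\nu_R(y-z)w_k(y)\,dy+R^pF_k+\|B\|G(R)^{1/2}\Big].\tag{19}$$

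*Descent through the bandwidths.* Let $k_0$ be the number of bandwidths not exceeding $c_0$. Put $S_m=R_m$, and $S_k=\min(R_k,t_{k+1})$ for $0\le k<m$. Thus $1=S_0\le\dots\le S_m$. We claim that

$$F_k\le C\delta S_k^{-p}\quad(k\ge k_0),\qquad P_k\le C\delta\,(t_k/S_{k-1})^p\quad(k\ge\max(k_0,1)).\tag{20}$$

We argue downwards from $F_m=0$. Let $k\ge\max(k_0,1)$. Suppose that the bound for $F_k$ is known, together with the bound for $P_{k+1}$ if $k<m$. Write

$$\delta_k=\delta\,(t_k/S_{k-1})^p=\delta\max(1,t_k/R_{k-1})^p.$$

First suppose that $S_k=R_k$. Use (19) with $R=\max(R_k,t_k)$ and $|z|\le R/4$. Since $w_k\le h_k^p\alpha$, the integral is at most $Ch_k^pA(R_k)\le C\delta_k$, by (17). The other two terms are at most $C\delta(R/R_k)^p\le C\delta_k$, by the bound for $F_k$, (18) and the growth bound on $G$.

It follows that the average of $w_k$ over the ball of radius $t_k/8$ about $z$ is at most $C\delta_k$. For $|z|>R/4$ the same conclusion follows from (17), since that ball lies in $|x|\ge R/8$. Now $\nu_{t_k}$ is at most a constant times its convolution with the uniform density on $|x|\le t_k/8$. Hence $P_k\le C\delta_k$.

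Otherwise $S_k=t_{k+1}<R_k$, and the induction hypothesis gives $P_{k+1}\le C\delta$. Use (19) with $R=t_{k+1}$. Because $w_k\le w_{k+1}$, each of the three terms is at most $C\delta$, for every $z$. Again $P_k\le C\delta_k$.

If $k>k_0$, then $t_k=h_k/c_0$, so $|K_{h_k}|\le C\nu_{t_k}$. Therefore

$$F_{k-1}\le F_k+CP_k/h_k^p\le C\delta S_{k-1}^{-p}.$$

This completes the induction and proves (20).

*The contradiction.* If $k_0=0$, then $|\alpha+B|\le F_0\le C\delta$. Integrating over $|x|\le b$ and using (18) gives $3/4\le C\varepsilon$.

If $k_0\ge1$, then $t_{k_0}=1$ and $\delta_{k_0}=\delta$. In both cases of the induction step, the left side of (19) with $k=k_0$ was shown to be at most $C\delta$ for all $|z|\le b$. Both $\nu$ and $\varphi$ are bounded away from zero on $|x|\le1/2$. Covering $|x|\le b$ by finitely many balls of radius $1/2$ and using (16), we obtain

$$\frac{h^p}4\le\sum_j\min(h_j,c_0)^p\int_{|x|\le b}\mu_j\le C\varepsilon h^p.$$

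Both conclusions are false for a small fixed $\varepsilon$.

Thus (18) fails, and

$$\|B\|^2\ge c\,(\lambda h)^{2p}/G(r_m(\lambda h)).$$

If $h_*\le c_0$, then $h=h_*$, and Lemma 4 also gives $\mathrm{MISE}\ge c/(n(\lambda h)^d)$. Together these imply $\mathrm{MISE}\ge c\,\Phi_m(n)$. If $h_*>c_0$, then $h=c_0$ and $\|B\|^2$ is bounded below by a positive constant, while $\Phi_m(n)\le2$. ∎

The filter (14) uses $\alpha$. The same rate is available without knowledge of $\alpha$ or $Q$.

**Theorem 2:** Assume (K) and fix $m$. There is a rule, depending only on $K$, $d$ and $m$, that selects a filter and bandwidths from one half of the sample and computes (1) from the other half, such that $\mathrm{MISE}=O(\Phi_m(n))$ whenever (S) and (T−) hold. If $\alpha\in L_2$ satisfies (T+), every rule of this form has $\mathrm{MISE}\ge c\,\Phi_m(n)$ for large $n$.

pf: Halving $n$ changes $\Phi_m(n)$ by a bounded factor, so we may take each half to have size $n$. The lower bound follows from Theorem 1(b) by conditioning on the first half.

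Let $T=n^{1/(q+d)}$, with $q$ as in (13). Inequality (13) also holds for $d>2p$, and it gives $\Phi_m(n)\ge cT^d/n$. From the first half, form $\tilde\alpha$ by inverting the empirical characteristic function restricted to $|\xi|\le T$. All derivatives of $\alpha$ are in $L_2$, so

$$E\|\tilde\alpha-\alpha\|^2\le CT^d/n+C\int_{|\xi|>T}|\mathcal F\alpha|^2\le C\Phi_m(n).$$

For $f\in L_2$ and a given filter and bandwidths, put

$$B_f=\sum_jK_{h_j}*(\rho_jf)-f,\qquad J_f=\|B_f\|^2+\frac{\|K\|^2}{n\min_jh_j^d}.$$

Restrict the bandwidths to the rationals, and the filters to a countable set that is dense for local $L_1$ convergence. By continuity, this leaves $\inf J_\alpha$ unchanged. The proof of Theorem 1(a) shows that $\inf J_\alpha\le C\Phi_m(n)$.

In a fixed enumeration, select the first candidate whose $J_{\tilde\alpha}$ is within $1/n$ of the infimum. Since $\|B_f-B_g\|\le(m\|K\|_1+1)\|f-g\|$, the selected candidate satisfies

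$$J_\alpha\le4\inf J_\alpha+C\|\tilde\alpha-\alpha\|^2+2/n.$$

Apply (8) conditionally on the first half, and take expectations. ∎

The last theorem compares fixed and varying filters under weaker conditions on the density.

**Theorem 3:** Assume (K).

(a) If $\alpha\in L_2$, the filter does not depend on $n$, and its nonrandom bandwidths tend to zero, then $\mathrm{MISE}\ge cn^{-2p/(2p+d)}$ for large $n$.

(b) If $d\le2p$ and $\alpha$ is continuous and strictly positive, with weak derivatives up to order $p$ in $L_2$, then $M_2(n)=o(n^{-2p/(2p+d)})$.

pf: (a) Discard the components with $\int\mu_j=0$. For large $n$, Lemma 3 with $t=1$ gives

$$-\int B\varphi\ge\sum_jh_j^p\Big(c\int\nu\mu_j-CR^{-d}\Big).$$

Fixing $R$ large yields $\|B\|\ge ch_*^p$. Combine this with Lemma 4.

(b) Given $\varepsilon>0$, take a smooth compactly supported $g$ with $\||D|^p(\alpha-g)\|\le\varepsilon$. Apply Lemma 2 with $m=2$ and $N=p+1$. Fix $r_2$ so large that the right side of (11) is at most $\varepsilon h^p$ for small $h$. By (10), $u_1\le\alpha$ for small $h$.

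Use the filter $\rho_2=u_1/\alpha$ with bandwidths $h$ and $r_2$. By (9), its bias has norm at most $(1+\|\tau\|_\infty)\varepsilon h^p$. Optimize (8) over $h$, and let $\varepsilon\to0$. ∎

## 3. EXAMPLES

In Examples 1–3 we take $d<2p$. In every example the rate is the exact order of (2).

**Example 1: Polynomial tails.** Let $\alpha$ satisfy (S), with $\alpha(x)\asymp(1+|x|)^{-a}$ and $a>d$. This includes the Student $t$ densities and their finite mixtures. We may take $Q(t)=t^{-1/a}$, so that $r_{k+1}=(r_k/h)^{p/a}$. Theorem 1 gives

$$M_m(n)\asymp n^{-q_m/(q_m+d)},\qquad q_m=2p+(2p-d)\sum_{k=1}^{m-1}(p/a)^k.\tag{21}$$

Every additional bandwidth strictly improves the exponent. Table 1 lists some values.

For the univariate Cauchy density and a nonnegative kernel, three bandwidths give $n^{-10/11}$ and four give $n^{-13/14}$. These are faster than the rates $n^{-8/9}$ and $n^{-12/13}$ associated with bias of order $h^4$ and $h^6$, respectively. The error here is integrated over the whole line, and the estimate is a probability density.

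**Example 2: Normal mixtures.** For a finite mixture of nondegenerate normal densities, take $Q(t)=\sqrt{\log(e/t)}$. Then $r_m(h)\asymp\sqrt{\log(e/h)}$ for every $m\ge2$, and

$$M_m(n)\asymp n^{-2p/(2p+d)}(\log n)^{-d(2p-d)/(4p+2d)}.\tag{22}$$

Two bandwidths therefore achieve the same order as any larger fixed number. For $d=1$ and $p=2$, that order is $n^{-4/5}(\log n)^{-3/10}$.

By Theorem 3(a), the filter formed from the true mixture, used with bandwidths tending to zero, misses the logarithmic factor. This answers a question of Marchette et al 1996: that filter is not asymptotically optimal, even when the mixture model is correct.

**Example 3: Intermediate tails.** Let $\alpha(x)$ be proportional to $\exp\{-(\log\sqrt{e^2+|x|^2})^\beta\}$, where $\beta>1$. Take $Q(t)=\exp\{(\log(1/t))^{1/\beta}\}$. With $y_k=\log r_k$ and $\Lambda=p\log(1/h)$, recursion (3) becomes

$$y_1=0,\qquad y_{k+1}=(\Lambda+py_k)^{1/\beta}.$$

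Each $y_k$ is $o(\Lambda)$ as $h\to0$. The mean value theorem and induction then give

$$y_{m+1}-y_m\asymp\Lambda^{1-m(1-1/\beta)}.$$

If $m\ge\beta/(\beta-1)$, then $r_{m+1}/r_m$ is bounded, and so $M_{m+1}(n)\asymp M_m(n)$.

If $m<\beta/(\beta-1)$, then $r_{m+1}/r_m\to\infty$. Also $r_m$ is slowly varying in $h$, since $dy_m/d\Lambda\to0$. Let $h_n\to0$ asymptotically attain $\Phi_m(n)$. Evaluating the expression for $\Phi_{m+1}(n)$ at $\lambda h_n$ gives $\limsup\Phi_{m+1}/\Phi_m\le\lambda^{-d}$ for every $\lambda>1$. Hence $M_{m+1}(n)=o(M_m(n))$.

The rate thus improves up to exactly $\lceil\beta/(\beta-1)\rceil$ bandwidths. Every integer from two upwards occurs as this number for some $\beta$.

**Example 4: No gain in order.** Suppose that $\alpha$ is smooth and compactly supported. After a translation, the conditions hold with $Q=1$, so $M_m(n)\asymp n^{-2p/(2p+d)}$ for every fixed $m$. The same order holds for every density satisfying all the conditions of Theorem 1 when $d>2p$, because $G$ is then bounded.

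## 4. DISCUSSION

Theorem 1 measures the value of each bandwidth in the FKE. In the filter (14), nearly all of the probability goes to one small bandwidth, which determines the variance. The other bandwidths receive very little mass and serve to remove bias. They do not tend to zero, which is why an expansion in small bandwidths with a fixed filter does not reveal these rates.

The results describe what filtering can achieve with a given kernel at a given density. They are not minimax statements about all estimators. The constants depend on $m$ and have not been optimized, so we make no claim about moderate sample sizes.

The lower bounds cover filters that are nonrandom or are fitted on an independent sample. They do not cover filters fitted to the observations being smoothed, or kernels with different covariance matrices in different components. For densities such as the lognormal, whose level sets extend much further in one direction than another, parts (a) and (b) of Theorem 1 apply with different functions $Q$ and need not match. We have not determined the exact rate in that case.

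## REFERENCES

Abramson, I.S. (1982), "On Bandwidth Variation in Kernel Estimates: A Square Root Law", *The Annals of Statistics*, 10, 1217-1223.

Giné, E. and Sang, H. (2010), "On the Estimation of Smooth Densities by Strict Probability Densities at Optimal Rates in Sup-Norm", arXiv:1006.0971.

Hall, P. (1992), "On Global Properties of Variable Bandwidth Density Estimators", *The Annals of Statistics*, 20, 762-778.

Jones, M.C., McKay, I.J. and Hu, T.-C. (1994), "Variable Location and Scale Kernel Density Estimation", *Annals of the Institute of Statistical Mathematics*, 46, 521-535.

Marchette, D.J., Priebe, C.E., Rogers, G.W. and Solka, J.L. (1996), "Filtered Kernel Density Estimation", *Computational Statistics*, 11, 95-112.

McKay, I.J. (1993), "A Note on Bias Reduction in Variable-Kernel Density Estimates", *Canadian Journal of Statistics*, 21, 367-375.

Parzen, E. (1962), "On Estimation of a Probability Density Function and Mode", *Ann. Math. Statist.*, 33, 1065-1076.

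Priebe, C.E. and Marchette, D.J. (2000), "Alternating Kernel and Mixture Density Estimates", *Computational Statistics & Data Analysis*, 35, 43-65.

Rosenblatt, M. (1956), "Remarks on Some Nonparametric Estimates of a Density Function", *Ann. Math. Statist.*, 27, 832-837.

Sain, S.R. and Scott, D.W. (1996), "On Locally Adaptive Density Estimation", *Journal of the American Statistical Association*, 91, 1525-1534.

Schucany, W.R. and Sommers, J.P. (1977), "Improvement of Kernel Type Density Estimators", *Journal of the American Statistical Association*, 72, 420-423.

Terrell, G.R. and Scott, D.W. (1992), "Variable Kernel Density Estimation", *The Annals of Statistics*, 20, 1236-1265.

**Table 1:** The exponent $\kappa$ in $M_m(n)\asymp n^{-\kappa}$ for $d=1$, from (21).

| Density | Kernel order | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| Cauchy | 2 | 4/5 | 7/8 | 10/11 | 13/14 |
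| Student $t_3$ | 2 | 4/5 | 11/13 | 25/29 | 53/61 |
| Cauchy | 4 | 8/9 | 22/23 | 50/51 | 106/107 |
| Student $t_3$ | 4 | 8/9 | 15/16 | 22/23 | 29/30 |
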